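# A Short Proof of the Baveja–Srinivasan Bounds for Unsplittable Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider weighted unsplittable flow on a network with $m$ edges, where no demand exceeds the smallest capacity and the largest weight is 1. Baveja and Srinivasan showed that a fractional solution of value $y^*$ can be rounded, in deterministic polynomial time, to a routing of weight $\Omega(\min\{y^*,(y^*)^2/m\})$. This yields an $O(\sqrt m)$-approximation. We prove their theorem by one greedy scan of the flow paths that maintains a price on each edge. The proof uses no probability. A variant of the scan gives their bounds in terms of the length of the longest flow path, including the bound for small demands.

**Key words and phrases.** Unsplittable flow, disjoint paths, approximation algorithms, deterministic rounding, greedy algorithms, packing, linear programming.

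## 1 Introduction

A network that must carry each connection on a single path has to decide which connections to admit and where to route them. The problem becomes a linear program (LP) if connections may be split, so it is natural to ask how much is lost in rounding the LP solution. Baveja and Srinivasan (2000) gave bounds for general networks by a delicate analysis of randomized rounding. We derive these bounds from an elementary greedy rule.

**Notation.** The network $G=(V,E)$, directed or undirected, has $m$ edges, and edge $f$ has capacity $c_f$. A *request* consists of two distinct terminals, a positive demand and a positive weight. We discard requests whose terminals are joined by no path, and scale so that the largest weight is 1. A *feasible path selection* assigns one path to each of some of the requests, so that the total demand on each edge is at most its capacity. The *unsplittable flow problem* (UFP) asks for such a selection of maximum weight. A $\lambda$-approximation algorithm runs in polynomial time and achieves at least $1/\lambda$ of that maximum. We write $[N]=\{1,\dots,N\}$.

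Like Baveja and Srinivasan, we make the *balance assumption* throughout: the largest demand is at most the smallest capacity.

**(i) The bounds.** Suppose we are given a fractional solution of value $y^*$ whose flow paths have at most $d$ edges. The main results of Baveja and Srinivasan (2000) are deterministic polynomial-time constructions of feasible path selections with the following weights:

- **(A)** $\Omega(\min\{y^*,(y^*)^2/m\})$, and hence $\Omega(y^*/\sqrt m)$ (their Theorem 3.1 and Corollary 3.1);
- **(B)** $\Omega(y^*/d)$ (their Theorem 3.2);
- **(C)** $\Omega(y^*/d^{1/\epsilon-1})$, if $\epsilon\in[1/2,1)$ and every demand is at most $1-\epsilon$ times the smallest capacity (their Theorem 3.3).

We prove all three, under the same theorem numbers. If the smallest capacity is at least $B$ times the largest demand, for an integer $B\ge1$, the same proofs give weights
$$\Omega\big(y^*\min\{1,(y^*/m)^{1/B}\}\big)\qquad\text{and}\qquad\Omega\big(y^*/d^{1/B}\big),$$
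with absolute constants.

**(ii) Earlier proofs.** The original proof of (A) combines both tails of the Chernoff–Hoeffding bounds, the FKG inequality, and a derandomization result of Srinivasan (1995). The proofs of (B) and (C) add a second correlation inequality and another derandomization.

Two of the guarantees have since received short combinatorial proofs. Azar and Regev (2006) gave a combinatorial $O(\sqrt m)$-approximation. This is weaker than (A), which promises a constant factor when $y^*=\Omega(m)$. The local-ratio algorithm of Parekh and Pritchard (2014) for hypergraph demand matching implies (B) with the factor $2(d+1)$. For (B) alone, their proof is about as short as ours and has a better constant. See also Pan and Goemans (2026) for a greedy algorithm that may exceed the capacities.

The simplest earlier approach that we know to bounds of types (A) and (C) is randomized rounding with *alteration* (Srinivasan (2001); Chakrabarti, Chekuri, Gupta and Kumar (2007); Bansal, Korula, Nagarajan and Srinivasan (2012); Chekuri, Quanrud and Torres (2020)). One samples paths and deletes some to repair the overloaded edges. This avoids FKG, but it needs a tail estimate to bound the deletions, and then a derandomization to obtain a deterministic algorithm. Kolliopoulos and Stein (2004) instead group the demands by size and invoke rounding theorems for packing programs. The exponent $1/B$ already appears, for packing programs, in their work and in Bansal et al. (2012). Our contribution is the proof, which needs no tail estimate, no derandomization and no other rounding theorem.

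**(iii) The present proof.** We scan the flow paths in order of decreasing demand, and accept a path if its weight exceeds the total price of its edges. An acceptance raises these prices, and *a rejection lowers them*, in proportion to the LP value of the rejected path. Since prices stay non-negative, the rejected LP weight is bounded in terms of the initial prices and the increases. Since accepted paths are cheap, their number on an edge cannot run far ahead of the LP values seen on that edge. Because the demands are sorted, this bound on the number of paths gives a bound on the load.

Several ingredients are borrowed. Admission by comparing a weight with exponential edge prices comes from Awerbuch, Azar and Plotkin (1993). Exponential potentials that compare an integral load with a fractional one appear in Raghavan (1988), Young (1995) and Buchbinder and Naor (2009). Sorting by size to turn counts into loads is the idea behind the rounding of Shmoys and Tardos (1993), and Baveja and Srinivasan also split the demands at $1/2$. The discarding step of Section 3.2 resembles the preemption rule for streaming matchings of Feigenbaum et al. (2005). We have not seen these ideas combined as they are here.

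Section 2 presents the relaxation and two short lemmas. Section 3 proves (A), (B) and (C). Section 4 treats packing programs, and Section 5 concludes.

## 2 Multi-commodity flow relaxation and two elementary tools

Scale demands and capacities together so that the largest demand is 1. Fix an integer $B$ with
$$1\le B\le c_f\qquad\text{for all } f\in E.$$
By the balance assumption, $B=1$ is always allowed. This choice suffices for (A) and (B).

A *fractional solution* is a list of paths $P_1,\dots,P_N$, viewed as sets of edges, with values $z_j\in(0,1]$. Each $P_j$ belongs to one request and joins its terminals. We write $\rho_j\le1$ and $w_j\le 1$ for the demand and weight of that request. The constraints are
$$\sum_{j:\,P_j\text{ belongs to }R}z_j\le1\quad\text{for each request }R,\tag{1}$$
$$\sum_{j:\,f\in P_j}\rho_jz_j\le c_f\quad\text{for each edge }f.\tag{2}$$
An optimal fractional solution can be found in polynomial time by linear programming and flow decomposition (Ahuja, Magnanti and Orlin (1993)). Its value is an upper bound on the UFP optimum.

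We fix any nonempty fractional solution, optimal or not, and put $y^*=\sum_jw_jz_j$ and $d=\max_j|P_j|$. Number the paths so that
$$\rho_1\ge\rho_2\ge\dots\ge\rho_N,$$
and define
$$\tau_f(j)=\sum_{i\le j:\,f\in P_i}z_i .$$
Note that the terms of this sum are not multiplied by the demands.

### 2.1 From counts to loads

We identify paths with their indices. For $S\subseteq[N]$, the *$r$th member of $S$ on $f$* is the $r$th smallest $j\in S$ with $f\in P_j$.

**Definition 2.1** *A set $S\subseteq[N]$ is* sparse *if it contains at most one path of each request, and if $\tau_f(j)\ge 2r$ whenever $j$ is the $r$th member of $S$ on an edge $f$ and $r>B$.*

**Lemma 2.1** *If $S$ is sparse, then $S_0=\{j\in S:\rho_j\le1/2\}$ and $S_1=\{j\in S:\rho_j>1/2\}$ are feasible path selections. The heavier of the two has at least half the weight of $S$.*

**Proof:** Fix an edge $f$. Among the paths through $f$ with demand greater than $\theta$, let $n(\theta)$ be the number that lie in $S$, and let $\mu(\theta)$ be the sum of all their values $z_j$. The paths with demand greater than $\theta$ form an initial segment of $[N]$, so sparseness gives
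$$n(\theta)\le\max\{B,\ \mu(\theta)/2\}.$$
By (2), we have $\mu(1/2)/2\le c_f$ and $\int_0^1\mu(\theta)\,d\theta\le c_f$. Hence the load of $S_1$ on $f$ is at most $n(1/2)\le c_f$. The load of $S_0$ on $f$ is at most
$$\sum_{j\in S:\,f\in P_j}\min\{\rho_j,1/2\}=\int_0^{1/2}n(\theta)\,d\theta\le\frac B2+\frac{c_f}2\le c_f.\qquad\blacksquare$$

From now on we only need a heavy sparse set, and can forget demands and capacities.

### 2.2 The scan

Each edge $f$ carries a price $p_f\ge0$, and we write $p(P)=\sum_{f\in P}p_f$. The initial prices and the rule for raising them will be given in Section 3.

> **for** $j:=1$ **to** $N$ **do**:
>
> - if a path of the same request has been accepted, *skip* $j$;
> - otherwise, if $p(P_j)<w_j$, *accept* $j$ and raise the prices on $P_j$;
> - otherwise, *reject* $j$ and multiply each price on $P_j$ by $1-z_j/4$.

Let $W$ be the total weight of the accepted paths. Let $U$ be the sum of all initial prices and all price increases.

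**Lemma 2.2** *(i) $y^*\le W+4U$.*

*(ii) The product of the factors $1-z_i/4$, over any set of indices $i\le j$ with $f\in P_i$, is at least $2^{-\tau_f(j)/2}$.*

**Proof:** (i) Rejecting $j$ lowers the sum of all prices by $z_j\,p(P_j)/4\ge w_jz_j/4$. That sum stays non-negative, so the rejected paths contribute at most $4U$ to $y^*$. Every other path belongs to a request with an accepted path. By (1), these paths contribute at most $W$.

(ii) By convexity, $2^{-u}\le1-u/2$ for $u\in[0,1]$. Take $u=z_i/2$ and multiply. ■

## 3 Approximation algorithms for the UFP

Each algorithm below updates each price at most $N$ times, by maps $p\mapsto ap+b$ whose coefficients are rationals of polynomial length. All of them therefore run in deterministic polynomial time.

### 3.1 The first bound: parametrization by $m$

**Theorem 3.1** *Suppose all weights and demands are at most 1 and all capacities are at least the integer $B\ge1$. Let $\gamma=\lceil(16m/y^*)^{1/B}\rceil$. Then a feasible path selection of weight at least $y^*/(32\gamma)$ can be found in deterministic polynomial time. In particular, taking $B=1$ gives weight at least*
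$$\frac{(y^*)^2}{32(y^*+16m)}\ \ge\ \frac1{544}\min\Big\{y^*,\frac{(y^*)^2}{m}\Big\}.$$

**Proof:** Start every price at $2\gamma^{-B}$. On accepting a path, multiply the prices of its edges by $2\gamma$.

Accepting $j$ raises the sum of the prices by $(2\gamma-1)p(P_j)\le(2\gamma-1)w_j$. So Lemma 2.2(i) gives
$$y^*\le W+4\big(2m\gamma^{-B}+(2\gamma-1)W\big)\le y^*/2+8\gamma W,$$
that is, $W\ge y^*/(16\gamma)$.

Suppose $j$ is the $r$th accepted path on $f$, with $r>B$. By Lemma 2.2(ii), just before step $j$ we have
$$1\ \ge\ w_j\ >\ p_f\ \ge\ 2\gamma^{-B}\,(2\gamma)^{r-1}\,2^{-\tau_f(j)/2}\ \ge\ 2^{\,r-\tau_f(j)/2}.$$
Thus $\tau_f(j)>2r$. The accepted set is therefore sparse, and Lemma 2.1 yields weight at least $W/2$. For the last assertion, note that $\gamma\le1+16m/y^*$ when $B=1$. ■

The approximation ratio now follows as in Baveja and Srinivasan (2000).

**Corollary 3.1** *Under the assumptions of Theorem 3.1, with the largest weight equal to 1, we can find a feasible path selection of weight at least $y^*/(544\,m^{1/(B+1)})\ge y^*/(544\sqrt m)$ in deterministic polynomial time.*

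**Proof:** If $y^*\le m^{1/(B+1)}$, route a single request of weight 1. Otherwise $(m/y^*)^{1/B}\le m^{1/(B+1)}$, so $\gamma\le17m^{1/(B+1)}$ in Theorem 3.1. ■

### 3.2 The second bound: parametrization by $d$

The parameter $m$ entered only through the initial prices. To remove it, we start the prices at zero and let each accepted path add a small amount to the prices of its own edges.

**Theorem 3.2** *Suppose all demands are at most 1 and all capacities are at least the integer $B\ge1$. Then a feasible path selection of weight at least $y^*/(320\,d^{1/B})\ge y^*/(320\,d)$ can be found in deterministic polynomial time.*

**Proof:** Let $\gamma=\lceil d^{1/B}\rceil\le2d^{1/B}$. Start every price at 0. On accepting $j$, set
$$p_f:=2\gamma\,(p_f+4w_j/d)\qquad\text{for each }f\in P_j.$$
Since $|P_j|\le d$, this raises the sum of the prices by at most $(2\gamma-1)w_j+8\gamma w_j$. Lemma 2.2(i) then gives $y^*\le40\gamma W$.

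At all times, $p_f$ is a sum of *shares*, one for each accepted path through $f$. The share of $i$ is created as $4w_i/d$. It is then multiplied by every factor applied to $p_f$, beginning with the factor $2\gamma$ at step $i$.

After the scan, *discard* each accepted $i$ for which there are an accepted $j>i$ and an edge $f\in P_i\cap P_j$ such that the share of $i$ in $p_f$ was at least $2w_i$ just before step $j$. At that moment all the shares on $P_j$ summed to $p(P_j)<w_j$. So the paths discarded on account of a given $j$ weigh at most $w_j/2$ in total. Hence the set $S$ of accepted paths that are not discarded has weight at least $W/2$.

Suppose $j$ is the $r$th member of $S$ on $f$, with $r>B$, and let $i<j$ be the first. Before step $j$, the share of $i$ in $p_f$ was multiplied by $2\gamma$ at least $r-1$ times. Since $i$ was not discarded, Lemma 2.2(ii) and $\gamma^{r-1}\ge d$ give
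$$2w_i\ >\ \frac{4w_i}{d}\,(2\gamma)^{r-1}\,2^{-\tau_f(j)/2}\ \ge\ 2w_i\cdot2^{\,r-\tau_f(j)/2}.$$
Thus $\tau_f(j)>2r$, and $S$ is sparse. Lemma 2.1 yields weight at least $W/4\ge y^*/(160\gamma)$. ■

### 3.3 Small demands

**Theorem 3.3** *Let $\epsilon\in[1/2,1)$, and suppose every demand is at most $1-\epsilon$ times the smallest capacity. Then a feasible path selection of weight at least $y^*/(320\,d^{1/\epsilon-1})$ can be found in deterministic polynomial time.*

**Proof:** With the largest demand scaled to 1, every capacity is at least $1/(1-\epsilon)$. Apply Theorem 3.2 with $B=\lfloor1/(1-\epsilon)\rfloor$. Since $B>\epsilon/(1-\epsilon)$, we have $1/B<1/\epsilon-1$. ■

## 4 Extension to column-restricted packing problems

The proofs of Theorems 3.1 and 3.2 treat the $P_j$ as arbitrary subsets of a set of $m$ resources. They therefore apply to *column-restricted* packing programs. Such a program maximizes $\sum_jw_jx_j$, where $w_j\in[0,1]$, over non-negative integer vectors $x$ with $Ax\le b$, possibly with integer upper bounds on the variables. The matrix $A\ne0$ is non-negative, and the nonzero entries within each column are equal.

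**Corollary 4.1** *Consider a column-restricted packing program with $m$ rows, at most $d$ nonzero entries per column, and finite LP optimum $y^*$. Suppose $\min_ib_i\ge B\max_{i,j}A_{i,j}$ for an integer $B\ge1$. Then an integral solution of value*
$$\Omega\Big(y^*\cdot\max\big\{\min\{1,(y^*/m)^{1/B}\},\ d^{-1/B}\big\}\Big)$$
*can be found in deterministic polynomial time.*

**Proof:** Let $x^*$ be an optimal LP solution. If $\lfloor x^*\rfloor$ has value at least $y^*/2$, output it. Otherwise $z=x^*-\lfloor x^*\rfloor$ has value greater than $y^*/2$. Scale $A$ and $b$ so that $\max_{i,j}A_{i,j}=1$. Regard each column with $w_jz_j>0$ as a request with one path, namely its set of nonzero rows, and with demand equal to its nonzero entry. Apply Theorems 3.1 and 3.2 to $z$ and take the better result. It is a 0–1 vector supported where $x^*_j>0$, so it respects the upper bounds. ■

## 5 Conclusions

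Under the balance assumption, the rounding bounds of Baveja and Srinivasan for the UFP follow from sorting the paths by demand and tracking one price per edge. After sorting and choosing $\gamma$, the algorithm of Theorem 3.1 uses $O(m+\sum_j|P_j|)$ arithmetic operations for its scan. We have not optimized the constants. We have also not treated their results on routing in rounds, or their $(1+\epsilon)$-approximation for general packing programs of large width. Our argument needs one ordering of the columns that sorts the nonzero entries of every row, and it would be interesting to find an equally short scan when no such ordering exists.
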